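\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textwidth=165mm,textheight=230mm,centering]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\e}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\newcommand{\D}{\mathcal D}
\newcommand{\V}{\mathcal V}
\DeclareMathOperator{\arccosh}{arccosh}

\begin{document}

\title{\bf On the conditioning and the Krylov convergence of Laplacian-preconditioned Toeplitz matrix-sequences arising from distributed-order problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Toeplitz preconditioners are usually judged by the eigenvalues of the preconditioned matrix. We ask how far this matrix is from being normal, and whether an iterative solver notices, for
\[
A_n=h\sum_{j=0}^{n-1}c_jh^{jh}\,T_n(|\theta|^{2-jh}),\qquad P_n=T_n(\theta^2),\qquad h=\tfrac1n,\quad 0<c_*\le c_j\le c^*.
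\]
We prove that the ratio of the extreme eigenvalues of $P_n^{-1}A_n$ has order $\log n$, while the ratio of its extreme singular values has order $n/(\log n)^{5/2}$. Under a regularity condition on the weights, which covers equal weights, we also count iterations in exact arithmetic. In the worst case, the preconditioned conjugate gradient method reduces the energy error by a fixed factor in order $\sqrt{\log n/\log\log n}$ steps. For the right-hand side of all ones, however, the least relative Euclidean residual in the Krylov space stays away from zero for $(1+o(1))(\log n)^{3/2}/\sqrt{96\log\log n}$ steps, and only then tends to zero. For the same right-hand side, the classical tridiagonal preconditioner stagnates for order $\log n$ steps on every symbol $(2-2\cos\theta)\varphi(\theta)$ with $\varphi$ even, positive, Lipschitz and nonconstant.
\end{abstract}

\noindent\textbf{AMS SC:} 15B05; 15A18; 65F08; 65F10; 26A33

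\section{Introduction}

Discretizations of fractional differential equations on uniform grids lead to dense, ill-conditioned Toeplitz systems, which are commonly solved by the preconditioned conjugate gradient (PCG) method \cite{ChJi}. For distributed-order equations, Mazza, Serra-Capizzano and Usman \cite{MSU} proposed a Laplacian-like preconditioner. When the quadrature step in the order equals the mesh size $h=1/n$, Bogoya, Grudsky, Mazza and Serra-Capizzano \cite{BGMS} reduced the spectral analysis to the symbols
\[
F_n(\theta):=\sum_{j=0}^{n-1}c_jh^{jh}|\theta|^{2-jh},\qquad 0<c_*\le c_j\le c^*.
\]
They bounded the minimal eigenvalue of $T_n(F_n)$, and further bounds were obtained in \cite{BGST}.

The two papers reach opposite verdicts on Laplacian preconditioning, both on numerical grounds. In \cite{BGMS} the condition number $\mu_2=\sigma_{\max}/\sigma_{\min}$ of $T_n^{-1}(\theta^2)T_n(F_n)$ is expected to be $O(n)$, and the preconditioner is judged ineffective. In \cite{BGST} the tridiagonal Laplacian, which is spectrally equivalent to $T_n(\theta^2)$, is reported to be optimal. Moreover, the evidence in \cite{BGMS} consists of eigenvalues, whereas $\mu_2$ is defined through singular values. This suggests the question studied here: \emph{how far apart are the two notions of conditioning for this matrix, and does the difference affect a Krylov solver?}

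Put $A:=hT_n(F_n)$, $P:=T_n(\theta^2)$ and $B:=AP^{-1}$. The matrices $B$ and $P^{-1}A=B^T$ have the same eigenvalues and singular values. Our answers are as follows.
\begin{itemize}
\item The $j$-th largest eigenvalue of $B$ has order $1/\log(j+1)$ (Theorem~\ref{th:eig}).
\item Exactly four singular values are outliers, and they give $\mu_2(B)\asymp n/(\log n)^{5/2}$ (Theorem~\ref{th:sv}).
\item Assume condition \eqref{eq:R} below, which holds for equal weights. Reducing the energy error by a fixed factor $\varepsilon$ takes asymptotically $\arccosh(1/\varepsilon)\sqrt{\log n/(2\log\log n)}$ PCG steps in the worst case (Theorem~\ref{th:energy}).
\item Assume \eqref{eq:R} and take the right-hand side $\one=(1,\dots,1)^T$. Reducing the Euclidean residual by a small fixed factor takes asymptotically
\begin{equation}\label{eq:mn}
m_n:=\frac{(\log n)^{3/2}}{\sqrt{96\log\log n}}
\end{equation}
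steps with the best possible Krylov method (Theorem~\ref{th:res}).
\end{itemize}
Thus the Euclidean stopping rule, with a right-hand side that is standard in Toeplitz experiments (see e.g.\ \cite{NSV}), costs an extra factor of order $\log n$. The effect is also present for fixed symbols. The band preconditioner of R.~Chan \cite{Ch} gives a uniformly bounded spectral ratio, yet for the symbols in Theorem~\ref{th:chan} it cannot reduce that residual in a bounded number of steps.

The distinction between spectral and norm equivalence, and the role of the boundary in it, were studied for elliptic operators by Faber, Manteuffel and Parter \cite{FMP,MP}. Wathen \cite{Wa} stressed that the choice of the stopping norm matters. We know of no earlier sharp orders or iteration lower bounds of the above kind for these Toeplitz pairs. Several of our tools are borrowed. Factoring out the sign change of a shifted symbol is in the spirit of Trench \cite{Tr}. Our integrations by parts are discrete relatives of the Pohozaev identity \cite{RS} and of the ladder relations for orthogonal polynomials \cite{CI}. The treatment of discrete spectra in polynomial problems follows ideas of \cite{AL,BK}.

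Section~\ref{sec:pre} sets up a polynomial model for Toeplitz forms. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:num} compares them with the published experiments, and Section~\ref{sec:end} lists some open problems.

\section{A few preliminaries}\label{sec:pre}

As usual, $T_n(\varphi)=[\mathfrak a_{s-t}(\varphi)]_{s,t=1}^n$, where $\mathfrak a_k(\varphi)$ are the Fourier coefficients of $\varphi$. Throughout, $n$ is large, $L:=\log n$, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive constants depending only on $c_*,c^*$, and $X\asymp Y$ means $cY\le X\le CY$. The weights $c_j$ may depend on $n$. We write
\[
\eta:=\theta^2,\qquad \delta:=2-2\cos\theta,\qquad \Delta:=T_n(\delta),\qquad \xi:=n|\theta|,
\]
and recall that $\delta\le\eta\le\pi^2\delta/4$. Then $A=T_n(\eta w)$, where
\[
w(\theta):=\omega(\xi),\qquad \omega(\xi):=h\sum_{j=0}^{n-1}c_j\xi^{-jh}.
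\]
The functions $\omega$ and $|\xi\omega'|$ decrease, $\xi\omega$ increases, $|\xi\omega'|\le\omega$, and $c_*\le\omega(1)\le c^*$. Comparing sums with integrals gives
\begin{equation}\label{eq:om}
\omega(\xi)\asymp\frac1{\log(\e\xi)},\qquad |\xi\omega'(\xi)|\asymp\frac1{\log^2(\e\xi)}\qquad(1\le\xi\le\pi n).
\end{equation}
In particular, $w\ge c/L$, $|\xi\omega'|\ge c/L^2$ and $\eta w\le C/L$ for $0<\theta\le\pi$.

Let $\V$ be the space of symmetric vectors ($u_k=u_{n+1-k}$) or that of skew-symmetric vectors in $\mathbb R^n$, and let $N:=\dim\V=n/2+O(1)$. Both classes are invariant under $T_n(\varphi)$ for real even $\varphi$. Put $x:=\sin^2(\theta/2)$, and let $\Pi_M$ denote the real polynomials of degree less than $M$. For $u\in\V$ and $0\le\theta\le\pi$,
\[
\hat u(\theta):=\sum_{k=1}^nu_k\e^{\mathrm i(k-\frac{n+1}2)\theta}=\epsilon\,x^{\frac{2a+1}4}(1-x)^{\frac{2b+1}4}U(x),\qquad U\in\Pi_N.
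\]
Here $(\epsilon,a)=(1,-\frac12)$ in the symmetric class, $(\epsilon,a)=(\mathrm i,\frac12)$ in the skew class, and $b=\pm\frac12$ depends on the class and the parity of $n$. The map $u\mapsto U$ is a bijection, and
\[
v^TT_n(\varphi)u=\int\varphi\,UV\nu,\qquad \nu:=\tfrac1\pi x^a(1-x)^b.
\]
Integrals without limits are over $0<x<1$ with respect to $dx$. The entry $u_1$ is a fixed nonzero multiple of the coefficient of $x^{N-1}$ in $U$. Also $u_1=\frac12\mathbf e^Tu$, where $\mathbf e:=e_1\pm e_n\in\V$.

The subspace $\V_0:=\{u\in\V:U(0)=0\}$ is the orthogonal complement in $\V$ of a vector $\mathbf k$. This vector is $\one$ in the symmetric class and $(k-\frac{n+1}2)_{k=1}^n$ in the skew class. Let $Q$ be the orthogonal projection onto $\V_0$.

We have $|\hat u|\le\sqrt n\|u\|$, and $|\hat z|\le\xi\sqrt n\|z\|$ if $z\perp\one$. Since $\xi\omega\le c^*$ for $\xi\le1$, it follows that
\begin{equation}\label{eq:el}
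\|u\|^2\le2\int_{\xi\ge1}U^2\nu,\qquad \int w|ZU|\nu\le C\|z\|\|u\|\quad(u,z\in\V,\ z\perp\one).
\end{equation}
We also use Szeg\H o's inequality
\begin{equation}\label{eq:sz}
u^TT_n(\varphi)u\ge G(\varphi)u_1^2,\qquad G(\varphi):=\exp\frac1{2\pi}\int_{-\pi}^\pi\log\varphi\,d\theta\qquad(\varphi\ge0),
\end{equation}
and the bounds
\begin{equation}\label{eq:AP}
cn^{-2}I\le A\le c^*P.
\end{equation}
The first bound follows from \eqref{eq:el}, because $\eta w\ge c_*n^{-2}$ for $\xi\ge1$. For the second, apply $\xi^{2-s}\le(1-\frac s2)\xi^2+\frac s2$ with $s=jh$ and use $I\le n^2\Delta\le n^2P$.

Set $\D:=x(1-x)\partial_x=\frac12\sin\theta\,\partial_\theta$. We call a positive, integrable, $C^1$ weight $\rho$ on $(0,1)$ \emph{$K$-regular} if $|\D\log\rho|\le K$. In that case $\psi_\rho:=(x(1-x)\rho)'/\rho$ is bounded by $K+1$, and $x(1-x)\rho$ vanishes at both endpoints. The weights $\eta\nu$, $\eta w\nu$ and $\delta\eta\nu$ are $C$-regular.

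\begin{lemma}\label{lm:op}
Let $\rho$ be $K$-regular, and let $p$ be its orthonormal polynomial of degree $M$. Then, uniformly in $0<\theta_0\le\pi$, with $x_0:=\sin^2(\theta_0/2)$ and constants depending only on $K$:
\begin{enumerate}
\item[(i)] the positive index of the form $\int(x_0-x)V^2\rho$ on $\Pi_M$, which is the number of zeros of $p$ below $x_0$, equals $M\theta_0/\pi+O(1)$;
\item[(ii)] $\int_0^{x_0}p^2\rho\,dx=O(\theta_0+1/M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The two counts agree by Gauss quadrature. Let $K':=K+1$ and fix an integer $k\ge K'/2$. Restricting the form to $x^k(1-x)^k\Pi_{M-2k}$ changes the index by at most $2k$ and replaces $\rho$ by $\tilde\rho:=x^{2k}(1-x)^{2k}\rho$. The ratio of $\tilde\rho$ to the Jacobi weight $x^{2k\pm K'}(1-x)^{2k\mp K'}$ decreases for the upper signs and increases for the lower ones.

By Markov's theorem \cite[Th.~6.12.2]{Sz}, multiplying a weight by an increasing function moves every zero to the right. Hence the $i$-th zero for $\tilde\rho$ lies between the $i$-th zeros of two Jacobi polynomials. In the variable $\theta$, both are $(i\pi+O(1))/M$, uniformly in $i$ \cite[Th.~8.9.1]{Sz}.

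(ii) For $0<t\le1$ put $Y:=\int p^2\rho/(x+t)$ and $S:=-p'(-t)/p(-t)=\sum_i(x_i+t)^{-1}$, where $x_i$ are the zeros of $p$. Integrating the derivative of $x(1-x)p^2\rho/(x+t)$ gives
\[
2\int\frac{x(1-x)p'}{x+t}\,p\rho\le(K+2)Y.
\]
The polynomial $x(1-x)p'-t(1+t)Sp$ is divisible by $x+t$, and the quotient belongs to $-Mp+\Pi_M$. So the left side equals $2t(1+t)SY-2M$. By (i), $2tS\ge2M\sqrt t/\pi-O(1)$. Therefore $Y=O(t^{-1/2})$ once $M\sqrt t$ exceeds a constant, and then $\int_0^tp^2\rho\,dx\le2tY=O(\sqrt t)$. Smaller $t$ are covered by monotonicity.
\end{proof}

\section{Analysis of the problem}\label{sec:main}

\subsection{Eigenvalues}

For $0<\theta_0<\pi$ consider the divided difference
\[
d:=\frac{w(\theta)-w(\theta_0)}{x_0-x}>0.
\]
Writing $w=W(\theta^2)$, we have
\begin{equation}\label{eq:d}
d=\int_0^1\big|W'\big(s\theta^2+(1-s)\theta_0^2\big)\big|\,ds\cdot\frac{\theta_0-\theta}{\sin\frac{\theta_0-\theta}2}\cdot\frac{\theta_0+\theta}{\sin\frac{\theta_0+\theta}2}.
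\end{equation}
Since $0\le yW''(y)\le\frac32|W'(y)|$, the logarithmic $\theta$-derivative of the first factor is $O(1/\theta)$. Those of the other two factors are $O(1/(\pi-\theta))$. Moreover, $|W'(\theta^2)|=|\xi\omega'|/(2\theta^2)$. Thus, uniformly in $\theta_0$,
\begin{equation}\label{eq:dreg}
|\D\log d|\le C,\qquad d\ge cL^{-2}.
\end{equation}

\begin{lemma}\label{lm:loc}
Let $(\rho,M)$ be $(\eta\nu,N)$ or $(\delta\eta\nu,N-1)$. Consider the problem of finding $\lambda$ and $0\ne\Phi\in\Pi_M$ such that
\[
\int(w-\lambda)\Phi V\rho=0\quad\text{for all }V\in\Pi_M.
\]
Its eigenvalues do not exceed $c^*$. In decreasing order they are $\omega(\xi_j)$, with $0<\xi_j<\pi n$ and $\xi_j=2\pi j+O(1)$.
\end{lemma}

\begin{proof}
Since $w$ decreases from $+\infty$ to $w(\pi)$, every eigenvalue is a value of $w$ on $(0,\pi)$. The number of eigenvalues above $w(\theta_0)$ is the positive index of $\int(x_0-x)V^2d\,\rho$ on $\Pi_M$. By \eqref{eq:dreg} and Lemma~\ref{lm:op}, this is $n\theta_0/(2\pi)+O(1)$.

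For $\rho=\eta\nu$, the bound $c^*$ is \eqref{eq:AP}. Multiplying $\rho$ by the increasing function $\delta$ can only lower the mean value $\int w\Phi^2\rho/\int\Phi^2\rho$ of the decreasing function $w$. This gives the bound in the second case.
\end{proof}

\begin{theorem}\label{th:eig}
In decreasing order, the eigenvalues of $B$ are $\lambda_j(B)=\omega(\xi_j)\le c^*$, with $0<\xi_j<\pi n$ and $\xi_j=\pi j+O(1)$. Consequently
\[
\lambda_j(B)\asymp\frac1{\log(j+1)}\quad(1\le j\le n),\qquad \frac{\lambda_{\max}(B)}{\lambda_{\min}(B)}\asymp\log n.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lm:loc} with $\rho=\eta\nu$ in both classes, merge the two lists, and use \eqref{eq:om}.
\end{proof}

\subsection{Singular values}

We need two preparatory lemmas. The first measures the response to a source placed at the boundary.

\begin{lemma}\label{lm:v}
In both classes, $\|A^{-1}\mathbf e\|^2\asymp nL$ and $\|P^{-1}\mathbf e\|^2\asymp n$. In the symmetric class, each of these two vectors $v$ satisfies $|v^T\one|\ge c_1\|v\|\|\one\|$, where $c_1>0$ depends only on $c_*,c^*$.
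\end{lemma}

\begin{proof}
We treat $v=A^{-1}\mathbf e$. For $P$, replace $\omega$ and $L$ by $1$. We have $\mathbf e^Tv=\max_{u\in\V}4u_1^2/(u^TAu)$. This is at least $cL$ by the choice $u=\mathbf e$, and at most $CL$ by \eqref{eq:sz}. Since $v^TAu=2u_1$, we get $V=\pm(\mathbf e^Tv)^{1/2}p$, where $p$ is the orthonormal polynomial of degree $N-1$ for $\rho:=\eta w\nu$. So the first assertion amounts to $\int p^2\nu\asymp n$.

For $R\ge1$, Lemma~\ref{lm:op}(ii) and \eqref{eq:om}, applied on dyadic intervals, give
\begin{equation}\label{eq:tail}
\int_{\xi\ge R}p^2\nu\le Cn\,\frac{\log(\e R)}R.
\end{equation}
With \eqref{eq:el}, this is the upper bound. For the lower bound, integrate the derivative of $(1-x)p^2\rho$. The boundary terms vanish, $\int(1-x)p'p\rho=-(N-1)$, and $\D\log\rho=1+a+\xi\omega'/(2\omega)+O(x)$. Hence
\[
2N-1=\int\frac{\D\log\rho}x\,p^2\rho\le C+C\int\big[(2+2a)\omega+\xi\omega'\big]p^2\nu,
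\]
where the bracket is nonnegative. We claim that the last integral is at most $C\int p^2\nu$. In the skew class this follows from \eqref{eq:el}. In the symmetric class the bracket is $(\xi\omega)'$, which is at most $c^*$ for $\xi\ge1$ and has integral $\omega(1)$ over $0<\xi<1$. So the claim follows from $|\hat u|^2\le n\|u\|^2$.

Finally, in the symmetric class write $v=y+z$, with $y$ parallel to $\one$ and $z\perp\one$. Then $Z/\delta\in\Pi_{N-1}$, so $z^TT_n(w\eta/\delta)v=0$. By \eqref{eq:tail}, there is a constant $R$ such that the region $\xi\le R$ carries at least half of $\|v\|^2$. Using \eqref{eq:el}, we obtain
\[
\omega(R)\big(\|v\|/\sqrt2-\|y\|\big)_+^2\le z^TT_n(w\eta/\delta)z=-z^TT_n(w\eta/\delta)y\le C\|v\|\|y\|.
\]
This forces $\|y\|\ge c\|v\|$.
\end{proof}

From now on $\rho:=\delta\eta\nu$. Let $\Lambda_j=w(\theta_j)$ be the eigenvalues of the second problem in Lemma~\ref{lm:loc}, and let $\Phi_j\in\Pi_{N-1}$ be $\rho$-orthonormal eigenfunctions. Let $z_j\in\V_0$ be the vector with polynomial $\delta\Phi_j=4x\Phi_j$. The $z_j$ form a basis of $\V_0$ that is orthonormal for $T_n(\eta/\delta)$. Therefore
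\begin{equation}\label{eq:riesz}
\sum_j(z_j^Ty)^2\asymp\|Qy\|^2\qquad(y\in\V).
\end{equation}
The functional $u\mapsto\int(w-\Lambda_j)\Phi_jU\rho$ vanishes when $u_1=0$. Hence there are numbers $\beta_j$ such that
\begin{equation}\label{eq:key}
z_j^TAu=\Lambda_j\,z_j^TPu+\beta_ju_1\qquad(u\in\V).
\end{equation}
In these coordinates, $A$ is a diagonal multiple of $P$ plus one boundary term. The second lemma shows that this term is spread over the spectrum almost evenly.

\begin{lemma}\label{lm:beta}
We have $\sum_j\beta_j^2\le CL^{-4}$, and
\[
\frac c{nL^4}\le\beta_j^2\le\frac Cn\qquad\text{whenever }\theta_j\le\pi/2.
\]
\end{lemma}

\begin{proof}
Let $p$ be the orthonormal polynomial of degree $N-1$ for $\rho$. Among all $U$ with $u_1=1$, the integral $\int U^2\rho$ is minimized by a multiple $\kappa p$, and $\kappa^2\le\mathbf e^TT_n(\delta\eta)\mathbf e\le C$. Since $p\perp\Phi_j$, we have $\beta_j=\kappa\int(w-w(\pi))\Phi_jp\rho$. Bessel's inequality gives
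\[
\sum_j\beta_j^2\le C\int(w-w(\pi))^2p^2\rho.
\]
We estimate this integral on three regions by Lemma~\ref{lm:op}(ii). For $\theta\ge n^{-1/2}$ we have $w-w(\pi)\le CL^{-2}\log(\pi/\theta)$, and the contribution is $O(L^{-4})$. The region $1/n\le\theta\le n^{-1/2}$ contributes $O(n^{-1/2})$. For $\theta\le1/n$ we have $w^2\delta\eta\le Cn^{-4}$, while $\int p^2\nu\le Cn^3$ by \eqref{eq:el} and a dyadic summation. This region contributes $O(1/n)$.

Now fix $j$ with $\theta_j\le\pi/2$, take $\theta_0=\theta_j$ in $d$, and drop the index from $\Phi_j$ and $\Lambda_j$. Put
\[
E:=\int(w-\Lambda)(x_0-x)\Phi^2\rho=\int d\,(x_0-x)^2\Phi^2\rho>0.
\]
Integrating the derivative of $x(1-x)(w-\Lambda)\Phi^2\rho$ gives
\[
2\int(w-\Lambda)\Phi\,(\D\Phi)\,\rho+\int(w-\Lambda)\psi_\rho\Phi^2\rho=\int|\D w|\,\Phi^2\rho.
\]
Because $\D\Phi-(N-2)(x_0-x)\Phi\in\Pi_{N-1}$, the first term equals $2(N-2)E$. In the second term we may subtract $\psi_\rho(x_0)$ from $\psi_\rho$. Now $\psi_\rho$ is $\sin\theta/\theta$ plus an affine function of $x$, and $x_0\le\frac12$. Hence $|\psi_\rho(x)-\psi_\rho(x_0)|\le C|x-x_0|$, and the second term is $O(E)$. We conclude that
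\[
(n+O(1))\,E=\int\frac{\sin\theta}{2\theta}\,|\xi\omega'|\,\Phi^2\rho\le\frac\Lambda2.
\]
So $E\le C/n$. By \eqref{eq:dreg}, $\int(x_0-x)^2\Phi^2\rho\le CL^2E=o(1)$. Thus at least half of the mass of $\Phi^2\rho$ lies in $x\le\frac34$, and the last display also gives $E\ge c/(nL^2)$.

For the lower bound on $\beta_j^2$, take $U=(x_0-x)\Phi$ in \eqref{eq:key}. Then $E=\beta_ju_1$, and $u_1^2\le C\int U^2\rho\le CL^2E$ by \eqref{eq:sz}. Hence $\beta_j^2\ge cE/L^2\ge c/(nL^4)$.

For the upper bound, take $u=\mathbf e$. The Cauchy--Schwarz inequality gives $\beta_j^2\le CE\int_0^\pi(d\,\delta\eta)\,d\theta$. The first factor in \eqref{eq:d} is at most $|W'(\theta^2/4)|\le Cw/\theta^2$ if $\theta_0\ge\theta/2$, and at most $2\Lambda/\theta^2$ otherwise. The other two factors are bounded. So $d\,\delta\eta\le C$ and $\beta_j^2\le C/n$.
\end{proof}

\begin{theorem}\label{th:sv}
The two largest singular values of $B$ have order $\sqrt n/\log^2n$, and the two smallest have order $\sqrt{(\log n)/n}$. All the others lie in $[c/\log n,\,C]$. In particular,
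\[
\mu_2\big(T_n^{-1}(\theta^2)\,T_n(F_n)\big)=\mu_2(B)\asymp\frac n{(\log n)^{5/2}}.
\]
\end{theorem}

\begin{proof}
We work in one class $\V$. Let $H\in\{A,P\}$. By \eqref{eq:AP}, $cn^{-2}I\le H\le C\Delta$. The vector $\mathbf k$ has a component of size at least $c\|\mathbf k\|$ along one of the first two eigenvectors of $\Delta$. Therefore $\|H^{-1}\mathbf k\|\ge\mathbf k^TH^{-1}\mathbf k/\|\mathbf k\|\ge cn^2\|\mathbf k\|$. Writing $Hu=\alpha\mathbf k+QHu$ and applying $H^{-1}$, we find
\[
\|Hu\|\le C\big(\|QHu\|+n^{-2}\|u\|\big),\qquad n^{-2}\|u\|\le C\min\{\|Au\|,\|Pu\|\}.
\]
Combine this with \eqref{eq:riesz}, \eqref{eq:key}, Lemma~\ref{lm:beta} and $c/L\le\Lambda_j\le c^*$. We get
\begin{equation}\label{eq:up}
\|Au\|\le C\big(\|Pu\|+L^{-2}|u_1|\big),\qquad \|Pu\|\le C\big(L\|Au\|+L^{-1}|u_1|\big).
\end{equation}
At least $cn$ indices satisfy $1\le\theta_j\le\pi/2$, and for them $\Lambda_j\le C/L$. Using only these indices in \eqref{eq:key}, we get
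\begin{equation}\label{eq:low}
L^{-2}|u_1|\le C\big(\|Au\|+L^{-1}\|Pu\|\big).
\end{equation}
By Lemma~\ref{lm:v}, $\max|u_1|/\|Pu\|\asymp\sqrt n$ and $\max|u_1|/\|Au\|\asymp\sqrt{nL}$. Apply \eqref{eq:up} to all $u\in\V$, and \eqref{eq:low} to the two maximizers. This yields
\[
\max_{u\in\V}\frac{\|Au\|}{\|Pu\|}\asymp\frac{\sqrt n}{L^2},\qquad \max_{u\in\V}\frac{\|Pu\|}{\|Au\|}\asymp\sqrt{\frac nL}.
\]
On the hyperplane $u_1=0$, \eqref{eq:up} gives $c/L\le\|Au\|/\|Pu\|\le C$. By the min--max principle, each class has exactly one large and one small outlier.
\end{proof}

\subsection{Krylov convergence}

All iterations start from zero and are run in exact arithmetic. In this subsection we assume that, for some $\bar c>0$,
\begin{equation}\label{eq:R}
\omega(\xi)\log\xi\to\bar c\quad\text{as }n\to\infty,\quad\text{uniformly for }L^{1/4}\le\xi\le\pi n.
\end{equation}
This holds if $c_j=\chi(jh)$ with $\chi$ positive and continuous on $[0,1]$, and then $\bar c=\chi(0)$. Rescaling $A$, we may take $\bar c=1$.

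For an interval $[\lambda_-,\lambda_+]\subset(0,\infty)$ put
\[
g:=\log\frac{\sqrt{\lambda_+}+\sqrt{\lambda_-}}{\sqrt{\lambda_+}-\sqrt{\lambda_-}}.
\]
Among polynomials of degree at most $M$ with value $1$ at the origin, the least maximum modulus on this interval is $1/\cosh(Mg)$. For $L^{1/3}\le m\le L^2$ we use two intervals:
\[
I_1:=\big[\omega(n),\ \omega(m\log^3m)\big],\qquad I_2:=\big[\omega(\pi n),\ \omega(m/\log m)\big].
\]
By \eqref{eq:R}, both satisfy
\begin{equation}\label{eq:g}
1/\lambda_-\sim L,\qquad 1/\lambda_+\sim\log m,\qquad g\sim2\sqrt{(\log m)/L}.
\end{equation}
The next lemma says that on $I_1$ a polynomial of degree $m$ cannot exploit the discreteness of the spectrum.

\begin{lemma}\label{lm:samp}
Let $\omega(\xi_j)$ be the eigenvalues in Lemma~\ref{lm:loc} or in Theorem~\ref{th:eig}. Let $[\lambda_-,\lambda_+]=I_1$ and $k:=\lceil m/\log m\rceil$. For a real polynomial $q$ of degree at most $m$, put $\tilde q(\lambda):=(1-\lambda/\lambda_+)^kq(\lambda)$. Then, uniformly in $q$,
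\[
\max_{I_1}|\tilde q|\le(1+o(1))\max_{\omega(\xi_j)\in I_1}|q(\omega(\xi_j))|.
\]
\end{lemma}

\begin{proof}
Substitute $\lambda=\lambda_+-(\lambda_+-\lambda_-)\sin^2(s/2)$. Then $\tilde q$ becomes a cosine polynomial of degree at most $M:=m+k$, with a zero of order at least $2k$ at $s=0$. Taylor's formula and Bernstein's inequality give $|\tilde q|\le(\e Ms/2k)^{2k}\max|\tilde q|$. So the maximum is attained at some $s^*\in[c/\log m,\pi]$, corresponding to $\lambda^*=\omega(\xi^*)$.

Choose $\omega(\xi_j)\in I_1$ with $|\xi_j-\xi^*|\le C$, and let $s_j$ be its parameter. By \eqref{eq:om}, $|\cos s_j-\cos s^*|\le\varepsilon:=C(\log m)/\xi^*$. Hence
\[
|s_j-s^*|\le C\min\{\sqrt\varepsilon,\ \varepsilon/\sin s^*\}.
\]
If $\xi^*\ge m^3$, the first quantity is $o(1/m)$. Otherwise $\lambda^*\ge c\lambda_+$, so $\sin s^*\ge c/\log m$. The second quantity is then $o(1/m)$, because $\xi^*\ge m\log^3m$. Bernstein's inequality finishes the proof, since $|\tilde q|\le|q|$ on $I_1$.
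\end{proof}

Let $\mathcal E_m$ be the largest relative error, in the $A$-norm and over all right-hand sides, after $m$ PCG steps with preconditioner $P$. By \cite{Gr}, $\mathcal E_m=\min\max_j|q(\lambda_j(B))|$, where the minimum is over all $q$ of degree at most $m$ with $q(0)=1$.

\begin{theorem}\label{th:energy}
Assume \eqref{eq:R}. For $L^{1/3}\le m\le L^2$,
\[
\mathcal E_m=\frac{1+o(1)}{\cosh\big((2+o(1))\,m\sqrt{(\log m)/L}\,\big)}.
\]
Hence, for fixed $0<\varepsilon<1$, the least $m$ with $\mathcal E_m\le\varepsilon$ is asymptotic to $\arccosh(1/\varepsilon)\sqrt{\log n/(2\log\log n)}$.
\end{theorem}

\begin{proof}
The lower bound follows from Lemma~\ref{lm:samp} and \eqref{eq:g}, since $\tilde q(0)=1$ and $m+k\sim m$. For the upper bound, note that only $O(m/\log m)$ eigenvalues lie above $I_2$. Annihilate them by the factors $1-\lambda/\lambda_j(B)$, which lie in $[0,1]$ on $I_2$. Spend the remaining degree on the Chebyshev polynomial of $I_2$.
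\end{proof}

For the Euclidean residual, \eqref{eq:key} and Lemma~\ref{lm:beta} will replace the maximum over the eigenvalues by a sum of squares. This changes the problem, because the small eigenvalues are very numerous. We now work in the symmetric class, with $m_n$ as in \eqref{eq:mn}.

\begin{lemma}\label{lm:ext}
Assume \eqref{eq:R}, fix $\tau>0$, and let $m:=\lfloor\tau m_n\rfloor$.
\begin{enumerate}
\item[(i)] Uniformly for $q\in\Pi_m$ with $q(0)=1$, we have $\sum_j\beta_j^2q(\Lambda_j)^2\ge n^{-1-(\tau-1)/2-o(1)}$.
\item[(ii)] If $\tau>1$, some $q\in\Pi_m$ with $q(0)=1$ satisfies $\sum_j\beta_j^2q(\Lambda_j)^2\le n^{-1-(\tau-1)/2+o(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $[\lambda_-,\lambda_+]$ be $I_1$ in part (i) and $I_2$ in part (ii). Put $\zeta_0:=\e^{-g}$ and
\[
\lambda(\zeta):=\frac{(\sqrt{\lambda_+}+\sqrt{\lambda_-})^2}4(1-\zeta_0\zeta)\Big(1-\frac{\zeta_0}\zeta\Big),\qquad
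\Theta(\zeta):=\exp\Big(-\frac1{2\sqrt{\lambda_-\lambda_+}}\,\frac{1+\zeta_0\zeta}{1-\zeta_0\zeta}\Big).
\]
The map $\lambda(\zeta)$ sends the unit circle onto $[\lambda_-,\lambda_+]$, and $\lambda(\zeta_0)=0$. On the circle, $|\Theta|=\e^{-1/(2\lambda)}$. By \eqref{eq:R}, this equals $n^{o(1)}\xi^{-1/2}$ uniformly, where $\lambda=\omega(\xi)$. Since $\log m\sim\frac32\log L$, \eqref{eq:g} gives, for any $M\sim m$,
\begin{equation}\label{eq:two}
\zeta_0^M=n^{-\tau/4+o(1)},\qquad \Theta(\zeta_0)=\exp\Big(-\frac1{4\lambda_-}-\frac1{4\lambda_+}\Big)=n^{-1/4+o(1)}.
\end{equation}

(i) Put $H^2:=\sum_{\theta_j\le1}q(\Lambda_j)^2$, and let $\tilde q$ and $k$ be as in Lemma~\ref{lm:samp}. We claim that
\begin{equation}\label{eq:pt}
|\tilde q(\omega(\xi))|\le CL^4H\,\xi^{-1/2}\qquad(m\log^3m\le\xi\le n).
\end{equation}
For $\xi\le L^7$ this follows from Lemma~\ref{lm:samp}. For $L^7\le\xi\le n/2$, the interval $J:=[\lambda_-,\omega(\xi)]$ has length at least $cL^{-2}$. By Markov's inequality, $|q|\ge\frac12\max_J|q|$ on a subinterval of $J$ of length $|J|/(4m^2)\ge cL^{-6}$. By \eqref{eq:om} and Lemma~\ref{lm:loc}, this subinterval contains at least $c\xi L^{-6}$ of the $\Lambda_j$. Thus $\max_J|q|^2\le CL^6H^2/\xi$. The case $\xi=n/2$ also covers $n/2\le\xi\le n$, and the claim is proved.

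Let $M:=m+k$. The function $\zeta^M\tilde q(\lambda(\zeta))/\Theta(\zeta)$ is analytic on the closed unit disc. By \eqref{eq:pt}, it is bounded by $n^{o(1)}H$ on the circle. Evaluating at $\zeta_0$ and using \eqref{eq:two}, we get $H\ge n^{(1-\tau)/4-o(1)}$. The lower bound in Lemma~\ref{lm:beta} gives (i).

(ii) We use a construction of Bernstein--Szeg\H o type. Let $M:=m-1-\#\{j:\Lambda_j>\lambda_+\}$, so that $M\sim m$. Write $\Theta(\zeta)=\sum_{k\ge0}t_k\zeta^k$. Since $|\Theta|\le1$ for $|\zeta|<1/\zeta_0$, we have $|t_k|\le\zeta_0^k$. Define a real polynomial $R$ of degree at most $M$ by
\[
R(\lambda(\zeta)):=\sum_{k=0}^{2M}t_k\big(\zeta^{k-M}+\zeta^{M-k}\big).
\]
On the circle, the omitted tail of $\Theta$ is at most $\zeta_0^{2M}/(1-\zeta_0)=n^{-\tau/2+o(1)}$, whereas $|\Theta|\ge n^{-1/2-o(1)}$. As $\tau>1$, we obtain $|R|\le3\e^{-1/(2\lambda)}$ on $I_2$. At $\zeta=\zeta_0$, \eqref{eq:two} gives
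\[
R(0)=\zeta_0^{-M}\Theta(\zeta_0)+O\Big(\frac{\zeta_0^{3M}}{1-\zeta_0}+M\zeta_0^M\Big)=n^{(\tau-1)/4+o(1)}.
\]
Take
\[
q(\lambda):=\frac{R(\lambda)}{R(0)}\prod_{\Lambda_j>\lambda_+}\Big(1-\frac\lambda{\Lambda_j}\Big).
\]
It vanishes at the $\Lambda_j$ above $I_2$. At the others, $q(\Lambda_j)^2\le n^{-(\tau-1)/2+o(1)}/(n\theta_j)$. Finally, Lemmas~\ref{lm:loc} and~\ref{lm:beta} give $\sum_{\Lambda_j\in I_2}\beta_j^2/(n\theta_j)\le CL/n$.
\end{proof}

Define
\[
\varrho_m:=\min\Big\{\frac{\|\one-Au\|}{\|\one\|}:\ u\in\operatorname{span}\{(P^{-1}A)^kP^{-1}\one:\ 0\le k<m\}\Big\}.
\]
This is the relative residual of right-preconditioned GMRES. It is a lower bound for that of PCG, of preconditioned MINRES and of left-preconditioned GMRES.

\begin{theorem}\label{th:res}
Assume \eqref{eq:R}, fix $\tau>0$, and let $m=\lfloor\tau m_n\rfloor$. There is $\varepsilon_0>0$, depending only on $c_*,c^*$, such that as $n\to\infty$
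\[
\varrho_m\ge\varepsilon_0\ \text{ eventually, if }\tau<1;\qquad\qquad \varrho_m=n^{-(\tau-1)/4+o(1)}\ \text{ if }\tau>1.
\]
\end{theorem}

\begin{proof}
The admissible residuals are the symmetric vectors $r=\sum_{k=0}^m\gamma_kB^k\one$ with $\gamma_0=1$. Put $\ell(y):=(P^{-1}y)_1$. Then \eqref{eq:key} reads $z_j^TBy=\Lambda_jz_j^Ty+\beta_j\ell(y)$. Since $z_j^T\one=0$, induction gives
\begin{equation}\label{eq:q}
z_j^Tr=\beta_j\,q(\Lambda_j),\qquad q(\lambda):=\sum_{k=1}^m\gamma_k\sum_{i=0}^{k-1}\lambda^{k-1-i}\ell(B^i\one).
\end{equation}
The map $(\gamma_1,\dots,\gamma_m)\mapsto q\in\Pi_m$ is triangular. Its diagonal entries equal $\ell(\one)=\frac12\one^TP^{-1}\mathbf e$, which is nonzero by Lemma~\ref{lm:v}. So every $q\in\Pi_m$ occurs. With $v:=A^{-1}\mathbf e$, we have
\[
\|Qr\|^2\asymp\sum_j\beta_j^2q(\Lambda_j)^2,\qquad q(0)=\ell\big(B^{-1}(r-\one)\big)=\tfrac12v^T(r-\one).
\]

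Let $\varepsilon_0:=c_1/2$, and suppose that $\|r\|\le\varepsilon_0\sqrt n$. By Lemma~\ref{lm:v}, $|q(0)|\ge\frac14c_1\|v\|\sqrt n\ge cn$. Lemma~\ref{lm:ext}(i) then gives $\|r\|/\sqrt n\ge n^{(1-\tau)/4-o(1)}$. This is a contradiction if $\tau<1$, and it is the required lower bound if $\tau>1$.

For the upper bound, let $q$ be $-\frac12v^T\one$ times the polynomial of Lemma~\ref{lm:ext}(ii). Since $|v^T\one|\le Cn\sqrt L$, the corresponding residual satisfies $\|Qr\|/\sqrt n\le n^{(1-\tau)/4+o(1)}$. The value of $q(0)$ forces $v^Tr=0$. By Lemma~\ref{lm:v}, this implies $\|r\|\le(1+1/c_1)\|Qr\|$.
\end{proof}

\begin{corollary}
Assume \eqref{eq:R} and fix $0<\varepsilon<\varepsilon_0$. Let PCG for $Au=y$ be stopped when $\|r\|\le\varepsilon\|y\|$. Then it takes at least $(1-o(1))m_n$ steps for $y=\one$, and at most $(4+o(1))m_n$ steps for every $y$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{th:res}. For the second, $\|r\|/\|y\|\le\mu_2(A)^{1/2}\mathcal E_m\le Cn\,\mathcal E_m$ by \eqref{eq:AP}. Theorem~\ref{th:energy} gives $\mathcal E_m=n^{-\tau/4+o(1)}$ for $m=\lfloor\tau m_n\rfloor$.
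\end{proof}

\subsection{The same effect for fixed symbols}

We now replace $(A,P)$ by $(T_n(\delta\varphi),\Delta)$ in the definitions of $B$ and $\varrho_m$, and allow constants to depend on $\varphi$. The eigenvalues of $B$ then lie in $I:=[\min\varphi,\max\varphi]$ for all $n$ \cite{Ch}. Let $g$ be the quantity defined above for the interval $I$.

\begin{theorem}\label{th:chan}
Let $\varphi$ be $2\pi$-periodic, even, positive, Lipschitz and nonconstant. If $0<\tau<1$ and $m=\lfloor\tau(\log n)/(2g)\rfloor$, then $\varrho_m\to1$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Let $T:=T_n(\varphi)$ and $\mathbf t:=(\mathfrak a_k(\varphi)+\mathfrak a_{n+1-k}(\varphi))_{k=1}^n$. For symmetric $u$ we have $T_n(\delta\varphi)u=T\Delta u-u_1\mathbf t$ and $\one^T\Delta u=2u_1$. So $By=Ty-\frac12(\one^Ty)\mathbf t$ for symmetric $y$. Since $\varphi$ is Lipschitz, the quantities $\|\mathbf t\|$, $|\one^T\mathbf t|$ and $\|T\one-\varphi(0)\one\|$ are bounded.

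Let $S$ be the compression of $T$ to $\one^\perp$, and let $Q$ project onto $\one^\perp$. Then
\[
QBy=SQy+(\one^Ty)\,\mathbf s,\qquad \mathbf s:=\tfrac1nQT\one-\tfrac12Q\mathbf t=-\tfrac12\mathbf t+O(n^{-1/2}).
\]
Let $r$ be the minimal residual and put $y:=B^{-1}(r-\one)$. As in \eqref{eq:q}, $Qr=q(S)\mathbf s$ for some $q\in\Pi_m$ with $q(0)=\one^Ty$. From $Qr=SQy+q(0)\mathbf s$ we get $\|y\|\le C(\|r\|+|q(0)|)$. Consequently
\begin{equation}\label{eq:mean}
|\one^Tr-n|=|\one^TBy|\le C\big(\|r\|+|q(0)|\big).
\end{equation}
Write $\|q\|_I:=\max_I|q|$. It suffices to prove that
\begin{equation}\label{eq:claim}
\|q(S)\mathbf s\|\ge n^{-o(1)}\|q\|_I.
\end{equation}
Indeed, $\|r\|\le\sqrt n$ then gives $|q(0)|\le\e^{mg}\|q\|_I\le n^{(1+\tau)/2+o(1)}=o(n)$. By \eqref{eq:mean}, $\one^Tr\sim n$, and so $\|r\|\sim\sqrt n$.

Let $X,Y$ be self-adjoint operators with spectra in $I$. Expanding $q$ in Chebyshev polynomials and using their recurrence gives $\|q(X)-q(Y)\|\le Cm^3\|q\|_I\|X-Y\|$. We apply this three times. First, $S\oplus(\one^TT\one/n)$ is within $O(n^{-1/2})$ of $T$. Second, we replace $\varphi$ by its Fej\'er mean of degree $\lfloor\sqrt n\rfloor$, which takes values in $I$ and is within $O(n^{-1/3})$ of $\varphi$. For this banded symbol, the two ends of $\mathbf t$ do not interact during $m$ multiplications, so each can be computed with the semi-infinite Toeplitz matrix. Third, we return to $\varphi$ in the semi-infinite matrix $T_\infty(\varphi)$. The result is
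\[
\|q(S)\mathbf s\|=2^{-1/2}\|q\|_{L^2(\sigma)}+O\big(m^3n^{-1/3}\|q\|_I\big),
\]
where $\sigma$ is the spectral measure of the vector $(\mathfrak a_k(\varphi))_{k\ge1}$ for $T_\infty(\varphi)$.

For $z<\min\varphi$, Szeg\H o's theorem states that the Schur complement of the first entry of $T_\infty(\varphi)-z$ is $G(\varphi-z)$. That is,
\[
\mathfrak a_0(\varphi)-z-\int_I\frac{d\sigma(\lambda)}{\lambda-z}=\exp\frac1{2\pi}\int_{-\pi}^\pi\log(\varphi-z)\,d\theta.
\]
The identity extends analytically to $\operatorname{Im}z>0$. At almost every $\lambda\in I$, the right side has a finite nonzero boundary value with argument $-\frac12|\{\varphi<\lambda\}|\in(-\pi,0)$. Thus $\sigma'>0$ almost everywhere on $I$. By the Erd\H os--Tur\'an theorem \cite[Chs.~3--4]{ST}, such a measure satisfies $\|q\|_I\le\e^{o(m)}\|q\|_{L^2(\sigma)}$ uniformly on $\Pi_m$. This proves \eqref{eq:claim}.
\end{proof}

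The order $\log n$ is sharp, because $\mu_2(T_n(\delta\varphi))=O(n^2)$ and the usual PCG bound give convergence within $(1+o(1))(\log n)/g$ steps. The system $T_n(\theta^2)u=\one$ is a particular case, with $g=\log\frac{\pi+2}{\pi-2}$.

\section{Comparison with the published numerical experiments}\label{sec:num}

We report no new computations. For equal weights, Theorem~\ref{th:sv} confirms and sharpens the expectation $\mu_2=O(n)$ of \cite{BGMS}, but the growth comes from the four outlying singular values. The maximal eigenvalues listed in \cite[Table~2]{BGMS} cannot be correct. By \eqref{eq:AP}, every eigenvalue of $T_n^{-1}(\theta^2)T_n(F_n)$ is at most $n$, whereas that table gives about $1793$ for $n=64$.

By monotonicity of $T_n(\cdot)$, the orders in Theorem~\ref{th:eig} also hold for $\Delta^{-1}A$. They agree with \cite[Table~4]{BGST}. There, for $32\le n\le2048$, $\lambda_{\max}$ lies between $0.52$ and $0.55$, and $\lambda_{\min}\log n$ lies between $1.08$ and $1.11$.

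These orders show that $\Delta$ is not an optimal preconditioner for $A$ in the worst-case energy sense. For fixed $m$, one can select $m+1$ eigenvalues whose consecutive ratios tend to infinity. Lagrange interpolation at these nodes, evaluated at the origin, gives $\mathcal E_m\to1$. The iteration counts for $\Delta$ in \cite[Table~1]{BGST} do rise slowly, from $8$ to $12$.

The constants in Theorems~\ref{th:energy} and~\ref{th:res} emerge only for extremely large $n$. For instance, $m_{2048}\approx1.5$, so \eqref{eq:mn} is not a prediction at such sizes.

\section{Conclusions}\label{sec:end}

The Laplacian-preconditioned distributed-order matrix has eigenvalue ratio of order $\log n$ and Euclidean condition number of order $n/(\log n)^{5/2}$. The gap is caused by the boundary term in \eqref{eq:key}. Under \eqref{eq:R}, this term delays the convergence of the Euclidean residual by a factor of order $\log n$, with a sharp transition at $m_n$ for the right-hand side $\one$. A stopping rule based on the energy norm avoids the delay.

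Three questions remain open. The first is the exact constant, between $1$ and $4$, for PCG with the Euclidean stopping rule. The second is whether Theorems~\ref{th:sv} and~\ref{th:res} have analogues for symbols that are merely equivalent to $|\theta|^{2-jh}$, and for $\tau$ preconditioners. Loewner inequalities alone do not transfer these results. The third is the multilevel case, where the boundary term no longer has bounded rank.

\begin{thebibliography}{99}\small
\bibitem{AL} O. Axelsson and G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, \emph{Numer. Math.} 48 (1986), 499--523.
\bibitem{BK} B. Beckermann and A.B.J. Kuijlaars, Superlinear convergence of conjugate gradients, \emph{SIAM J. Numer. Anal.} 39 (2001), 300--329.
\bibitem{BGMS} M. Bogoya, S.M. Grudsky, M. Mazza and S. Serra-Capizzano, On the extreme eigenvalues and asymptotic conditioning of a class of Toeplitz matrix-sequences arising from fractional problems, arXiv:2112.02685.
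\bibitem{BGST} M. Bogoya, S.M. Grudsky, S. Serra-Capizzano and C. Tablino-Possio, Fine spectral estimates with applications to the optimally fast solution of large FDE linear systems, arXiv:2112.02681.
\bibitem{Ch} R.H. Chan, Toeplitz preconditioners for Toeplitz systems with nonnegative generating functions, \emph{IMA J. Numer. Anal.} 11 (1991), 333--345.
\bibitem{ChJi} R.H. Chan and X.-Q. Jin, \emph{An Introduction to Iterative Toeplitz Solvers}, SIAM, 2007.
\bibitem{CI} Y. Chen and M.E.H. Ismail, Ladder operators and differential equations for orthogonal polynomials, \emph{J. Phys. A} 30 (1997), 7817--7829.
\bibitem{FMP} V. Faber, T.A. Manteuffel and S.V. Parter, On the theory of equivalent operators and application to the numerical solution of uniformly elliptic partial differential equations, \emph{Adv. Appl. Math.} 11 (1990), 109--163.
\bibitem{Gr} A. Greenbaum, Comparison of splittings used with the conjugate gradient algorithm, \emph{Numer. Math.} 33 (1979), 181--194.
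\bibitem{MP} T.A. Manteuffel and S.V. Parter, Preconditioning and boundary conditions, \emph{SIAM J. Numer. Anal.} 27 (1990), 656--694.
\bibitem{MSU} M. Mazza, S. Serra-Capizzano and M. Usman, Symbol-based preconditioning for Riesz distributed-order space-fractional diffusion equations, \emph{Electron. Trans. Numer. Anal.} 54 (2021), 499--513.
\bibitem{NSV} D. Noutsos, S. Serra-Capizzano and P. Vassalos, Essential spectral equivalence via multiple step preconditioning and applications to ill conditioned Toeplitz matrices, arXiv:1404.5332.
\bibitem{RS} X. Ros-Oton and J. Serra, The Pohozaev identity for the fractional Laplacian, \emph{Arch. Ration. Mech. Anal.} 213 (2014), 587--628.
\bibitem{ST} H. Stahl and V. Totik, \emph{General Orthogonal Polynomials}, Cambridge University Press, 1992.
\bibitem{Sz} G. Szeg\H o, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.
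\bibitem{Tr} W.F. Trench, Some spectral properties of Hermitian Toeplitz matrices, \emph{SIAM J. Matrix Anal. Appl.} 15 (1994), 938--942.
\bibitem{Wa} A. Wathen, Preconditioning and convergence in the right norm, \emph{Int. J. Comput. Math.} 84 (2007), 1199--1209.
\end{thebibliography}

\end{document}
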